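# Storage-optimal locality statistics for anomaly detection in time series of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for a local anomaly in a time series of graphs compares the present with the past, so something about the past must be stored. This paper determines how much. Edges are independent, with unknown and otherwise arbitrary probabilities at most $p$. At the change-point, the density of an unknown group of $m$ out of $n$ vertices rises by a constant fraction of $p$. Provided $mp\ge C\log n$, we show that order $1+n^2/(m^3pT)$ bits are necessary and, up to a polylogarithmic factor, sufficient for detection within $T$ time steps. For dense graphs and immediate detection, near-linear storage therefore reaches groups of size $n^{1/3}$ and no further, whereas linear summaries of the preceding graph stop at $n^{1/2}$. The upper bound rests on a weak regularity lemma whose output has small variance. A second statistic, computable in polynomial time, detects groups of size $C\sqrt{n\log n}$ in dense graphs with $O(n)$ bits.

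## I. Introduction

Unusual activity in a dynamic network is often confined to a small group of vertices. Other groups may be busy all the time, so a dense subgraph is evidence of an anomaly only if it was not dense before. A detector must therefore keep a record of normal behavior without knowing which group it will later be asked about.

Wang, Tang, Park and Priebe [1] compare two ways of doing this. The locality statistic $\Psi$, used in [2], counts the edges in each vertex neighborhood and keeps one number per vertex from each graph. The statistic $\Phi$ evaluates present neighborhoods in past graphs, and so keeps those graphs. For neighborhoods of radius one, the analysis in [1] favors $\Phi$, and its authors ask for a version of $\Phi$ suited to streaming data. They also find both statistics powerless against groups of size $o(\sqrt n)$. Behind this comparison lies a general question: how much detection power can a given amount of storage buy?

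Without a storage constraint, detection limits are known for dense subgraphs [3], two-sample graph testing [4] and online network change-points [5]. Compact signatures of graphs have been proposed for change detection, for example edge counts in random subgraphs [6] and spectral densities [7]. To our knowledge, the best available method for an arbitrary dense background is to keep a random induced subgraph. This takes $\tilde O(n^2/m^2)$ bits, as in [8], [9].

Known memory lower bounds for small dense subgraphs concern a single graph read in pieces. In that setting, [10] proves $\tilde\Omega(n^2/m^4)$ for planted cliques. The recent paper [11] proves $\tilde\Omega(n^2/m^3)$ for semi-random planted bicliques, without a matching algorithm. Our detector sees each graph whole, and would need no record of the past if the background were known. The closest model is two-party closeness testing of discrete distributions [12], where additional samples likewise reduce communication.

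We find the storage requirement up to logarithmic factors (Theorem 4). For dense graphs and immediate detection it is $1+n^2/m^3$, which improves on subsampling by a factor of $m$ throughout $m\le n^{2/3}$. Linear summaries cannot achieve this improvement (Proposition 7). When the requirement exceeds a constant times $n$, it is the same for anomalies that only add communication (Theorem 5). We also give a polynomial-time statistic that works near the $\sqrt n$ scale of [1], against every background, with a constant number of bits per vertex (Theorem 6).

The main idea is to replace each graph, before compressing it, by a matrix that has nearly the same density on every small block but fluctuates much less. This is a low-variance form of the Frieze–Kannan regularity lemma [13]. Its proof uses the stability of regularized minimizers, in the spirit of [14]. We also adapt the sampling of cut norms [15], random sign sketches [16], [17], precision sampling [18], Fisher information bounds for quantized data [19], and Fourier analysis of sketches over abelian groups [20].

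§ II gives the model and § III the testing problem. The two statistics are introduced in § IV. Storage estimates are stated in § V and § VI, and § VII discusses what remains open. All proofs are in the Appendix.

### A. Notation

Graphs are simple and undirected, with vertex set $[n]$, and $\mathbf A$ is the adjacency matrix of $G$. For a matrix $X$, write $X(I,J)=\sum_{u\in I,v\in J}X_{uv}$ and
$$\|X\|_{a,b}=\frac1{ab}\max_{|I|\le a,\ |J|\le b}|X(I,J)|.$$
Thus $\|X\|_{m,m}$ is a scan over all blocks of side at most $m$. It is at most $\|X\|_\infty$, the largest absolute entry. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Logarithms are natural, and a tilde hides powers of $\log n$.

## II. Random Graph Models

Let $0<p\le1$, and let $\mathcal P$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,p]$. For $\mathbf P\in\mathcal P$, we write $G\sim\mathbf P$ if the pairs $\{u,v\}$ are edges independently with probabilities $\mathbf P_{uv}$.

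Taking $p=1$ imposes no restriction. The class then contains every stochastic block model and, conditionally on the positions, every latent position model. In particular, the background may contain any number of overlapping groups that are permanently busy.

## III. Change-Point Detection under a Storage Constraint

As in [1], we test whether a given time $t^*$ is a change-point. We observe independent graphs
$$G_{t^*-\tau},\dots,G_{t^*-1}\sim\mathbf P^0,\qquad G_{t^*},\dots,G_{t^*+T-1}\sim\mathbf P^A,$$
where $\tau\ge T\ge1$ and $\mathbf P^0,\mathbf P^A\in\mathcal P$ are unknown. Fix $\theta\in(0,1/2)$. The hypotheses are
$$H_0:\ \mathbf P^A=\mathbf P^0,\qquad H_A:\ (\mathbf P^A-\mathbf P^0)(S,S)\ge\theta pm^2\ \text{ for some } S \text{ with }|S|=m.$$
The chatter anomaly of [1] raises all probabilities within one block by $\delta$. It belongs to $H_A$ when the block has at least $m\ge2$ vertices and $\delta\ge2\theta p$.

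An *$s$-bit monitor* has a state $M_t\in\{0,1\}^s$, computed from $t$, $M_{t-1}$, $G_t$ and a random seed. As is usual for sketches, the seed is independent of the data and is not counted as storage. Workspace used within one time step is not counted either. The decision is a function of the last graph, the preceding state and the seed.

Fix $\alpha\in(0,1/2)$. A monitor is *reliable* if its error probability is at most $\alpha$ for every pair $(\mathbf P^0,\mathbf P^A)$ in $H_0$ or $H_A$. Let $s^*$ be the smallest storage of a reliable monitor.

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $\alpha$ and $\theta$. All statements hold for sufficiently large $n$, uniformly in $m,p,\tau,T$.

## IV. Locality Statistics with Small Variance

### A. Two locality statistics

Like $\Psi$, each of our statistics is computed from a single graph.

Call $W=\pm\mathbf 1_I\mathbf 1_J^\top$, with $|I|,|J|\le m$, a *window*. For $0<\epsilon\le1$, put
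$$L=4m\log n,\qquad \beta=\frac{L}{\epsilon m^2}.$$
There are at most $2(n+1)^{2m}\le e^L$ windows. Let $\mathcal K$ be the set of symmetric matrices with zero diagonal and entries in $[0,1]$. Define
$$D(G)=\operatorname*{argmin}_{K\in\mathcal K}\Big\{\tfrac12\|K\|_F^2+\sum_W\exp\big(\beta\langle W,\mathbf A/p-K\rangle-3L\big)\Big\}.\tag{1}$$
The minimizer is unique by strict convexity. The sum penalizes every window on which $K$ fails to explain the observed density.

**Proposition 1.** *If $mp\ge48\epsilon^{-2}\log n$, then for every $\mathbf P\in\mathcal P$ and $G\sim\mathbf P$,*
$$\mathbb E\|D(G)-\mathbf P/p\|_{m,m}\le6\epsilon,\qquad \mathbb E\|D(G)-\mathbb ED(G)\|_F^2\le\frac{9n^2\log n}{\epsilon^2mp}.$$

The total variance of $\mathbf A/p$ can be of order $n^2/p$, so the gain is a factor of order $m/\log n$. No structure is assumed of $\mathbf P$. This is possible because $D(G)$ is not required to approximate $\mathbf P/p$ entry by entry.

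The second statistic is explicit. For $\lambda>0$, let
$$\Xi(G)=\mathbf A^3(\mathbf A^2+\lambda^2\mathbf I)^{-1}.\tag{2}$$
Its $(u,v)$ entry sums the matrix $\mathbf A(\mathbf A^2+\lambda^2\mathbf I)^{-1}$ over pairs consisting of a neighbor of $u$ and a neighbor of $v$. It is thus a reweighted, two-vertex relative of the neighborhood edge count $\Psi$.

**Proposition 2.** *Let $G^{ab}$ be $G$ with the pair $\{a,b\}$ flipped. For every graph $G$ and all $u,v$,*
$$\|\Xi(G)-\mathbf A\|_{\rm op}\le\frac\lambda2,\qquad \sum_{a<b}\big(\Xi(G^{ab})_{uv}-\Xi(G)_{uv}\big)^2\le\frac{18n}{\lambda^2}.$$

### B. Compressed temporal differences

For an array-valued statistic $f$, put
$$\Delta f=\frac1T\sum_{i=0}^{T-1}\big(f(G_{t^*+i})-f(G_{t^*-1-i})\big).$$
A monitor can accumulate a random projection of this sum. The dimension it needs is governed by the size of $\Delta f$ under $H_0$.

**Lemma 3.** *Suppose $f(G)$ has at most $n^2$ entries, each at most $n$ in absolute value. Let $\mathcal N$ be a norm with $\mathcal N\le\|\cdot\|_\infty$. Both $f$ and $\mathcal N$ may depend on the seed. Let $T\le n^3$ and $R\ge1$, and let $\eta\in(0,1]$ be a constant. Suppose that, with probability at least $1-\alpha/2$,*

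1. *$\|\Delta f\|_F\le R$ and $\mathcal N(\Delta f)\le\eta$, under each pair in $H_0$;*
2. *$\mathcal N(\Delta f)\ge4\eta$, under each pair in $H_A$.*

*Then there is a reliable monitor with $O(R^2\log^2n)$ bits.*

## V. Storage Estimates for Unrestricted Monitors

Set
$$\kappa=\frac{n^2}{m^3pT}.$$

**Theorem 4.** *If $mp\ge C\log n$, then*
$$c\,(1+\kappa)\le s^*\le C(1+\kappa)\log^7n.$$
*The upper bound is attained by compressing a random submatrix of $D(G_t)$. The lower bound holds even if the monitor knows $\mathbf P^0$ exactly before time $t^*$ and its storage is restricted only between times $t^*-1$ and $t^*$.*

The condition $mp\ge C\log n$ is the usual one for an exhaustive scan of one graph against a known background; see [3]. In this range, storage and delay trade against each other in inverse proportion.

The class $H_A$ allows a rise in one place to be offset by a fall elsewhere. Unless the required storage is already $O(n)$, excluding such changes does not help.

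**Theorem 5.** *Suppose in addition that $\kappa\ge Cn$. Then $c\kappa$ bits are necessary even if $H_A$ is restricted to pairs with $\mathbf P^A\ge\mathbf P^0$ entrywise and with all changes inside a set of at most $Cm$ vertices.*

## VI. Storage Estimates for Efficient and Linear Monitors

Program (1) has exponentially many terms. Some superpolynomial cost is expected when $m\le n^{1/2-c}$, since $H_A$ includes the planted clique problem. For larger groups, $\Xi$ can replace $D$.

**Theorem 6.** *Let $p=1$ and $m^2T\ge Cn\log n$. There is a reliable monitor, based on $\Xi$ with $\lambda=\theta m/4$, that uses $n^{O(1)}$ arithmetic operations per graph and*
$$O\Big(\Big(1+\frac{n^3}{m^4T}\Big)\log^2n\Big)$$
*bits. In particular, $O(n)$ bits suffice when $T=1$ and $m\ge C\sqrt{n\log n}$.*

Now let $p=\tau=T=1$. Call a monitor *linear* if, for each seed, its record of the past graph is $\sum_e\mathbf A_e\gamma_e$. Here the $\gamma_e$ are fixed elements of an abelian group, and the sum takes at most $2^s$ values. The decision rule is arbitrary. Degree sequences, sampled subgraphs and edge counts in any data-independent windows are all linear.

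**Proposition 7.** *Let $p=\tau=T=1$ and $m\ge C\log n$. Every reliable linear monitor needs $cn^2/m^2$ bits, and $\tilde O(n^2/m^2)$ bits suffice.*

Substituting into these bounds gives the following comparison.

**Corollary 8.** *Let $p=\tau=T=1$. Up to logarithmic factors, the detectable group sizes are as follows. The first and last rows are best possible.*

| Monitor | $\tilde O(n)$ bits | $\tilde O(1)$ bits |
|---|---|---|
| Linear | $m\ge n^{1/2}$ | $m\ge n$ |
| Based on $\Xi$, polynomial time | $m\ge n^{1/2}$ | $m\ge n^{3/4}$ |
| Unrestricted | $m\ge n^{1/3}$ | $m\ge n^{2/3}$ |

## VII. Conclusion & Discussion

The comparison of $\Psi$ and $\Phi$ in [1] suggests that a detector must choose between power and economy of storage. Theorem 4 shows where that choice is forced. In dense graphs, storage comparable to that of $\Psi$ is enough for groups of size $n^{1/3}$, well below the range in which [1] finds either statistic effective. For polynomially smaller groups, no statistic of that size works against all backgrounds.

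Our constants are not optimized, and we make no claims about performance at small $n$. Three questions remain.

1. Can the storage of Theorem 4 be attained in polynomial time when $m\gg\sqrt n$, and in quasipolynomial time below that?
2. What storage do narrower alternatives require? For $p=T=1$, purely increasing changes are settled for $m\le cn^{1/3}$, and the total edge count detects them for $m\ge C\sqrt n$. The intermediate range is open. For an exactly constant increment on one block, our upper bounds apply, but we do not prove a matching lower bound.
3. What is the optimal dependence on $\theta$ as $\theta\to0$?

## Appendix: Proofs of Stated Results

### Proof of Proposition 1

Write $Y=\mathbf A/p$, $\bar Y=\mathbf P/p\in\mathcal K$ and $D=D(G)$, and let
$$\omega_W=\exp(\beta\langle W,Y-D\rangle-3L).$$
The optimality condition for (1) is
$$\beta\sum_W\omega_W\langle W,K-D\rangle\le\langle D,K-D\rangle\qquad(K\in\mathcal K).\tag{3}$$

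*Accuracy.* Every window satisfies
$$\sum_{a<b}(W_{ab}+W_{ba})^2\le2m^2.\tag{4}$$
Hence $\langle W,Y-\bar Y\rangle$ is a sum of independent centered terms, each bounded by $2/p$, with total variance at most $2m^2/p$. By Bernstein's inequality, it exceeds $\epsilon m^2$ with probability at most $\exp(-\epsilon^2m^2p/6)\le e^{-2L}$. Thus the event
$$\mathcal G=\{\beta\langle W,Y-\bar Y\rangle\le L\text{ for all }W\}=\{\|Y-\bar Y\|_{m,m}\le\epsilon\}$$
fails with probability at most $e^{-L}\le n^{-4}$.

On $\mathcal G$, the objective in (1) at $K=\bar Y$ is at most $n^2/2+1\le e^L$. So $\omega_W\le e^L$ for all $W$, which means $\|Y-D\|_{m,m}\le4\epsilon$. Therefore $\|D-\bar Y\|_{m,m}\le5\epsilon$ on $\mathcal G$. This norm is always at most $1$, and the hypothesis implies $n^{-4}\le\epsilon$. The first assertion follows.

*Total weight.* On $\mathcal G$ we have $\beta\langle W,\bar Y-D\rangle\ge2L+\log\omega_W$. Taking $K=\bar Y$ in (3) gives
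$$\sum_W\omega_W(2L+\log\omega_W)\le n^2/4.$$
Since $\omega(L+\log\omega)\ge-e^{-L}$ for every $\omega>0$, we obtain
$$\sum_W\omega_W\le\frac{n^2/4+1}{L}\le\frac{n^2}{L}\qquad\text{on }\mathcal G.\tag{5}$$

*Flipping one pair.* Let primes refer to $G^{ab}$. Put
$$z_W=\beta\langle W,Y'-Y\rangle,\qquad t_W=\log(\omega'_W/\omega_W).$$
Then $\beta\langle W,D'-D\rangle=z_W-t_W$, and $|z_W|\le2\beta/p\le1$. Add (3) for $D$ with $K=D'$ to (3) for $D'$ with $K=D$. This gives
$$\|D'-D\|_F^2\le\sum_W\omega_W(e^{t_W}-1)(z_W-t_W).$$
The product $(e^t-1)(z-t)$ is positive only for $t$ between $0$ and $z$. If $|z|\le1$, it is then at most $e|t||z-t|\le z^2$. Consequently, for every graph,
$$\|D(G^{ab})-D(G)\|_F^2\le\frac{\beta^2}{p^2}\sum_W\omega_W(W_{ab}+W_{ba})^2.$$

*Variance.* By (4) and (5), on $\mathcal G$,
$$\sum_{a<b}\|D(G^{ab})-D(G)\|_F^2\le\frac{2m^2\beta^2n^2}{p^2L}=\frac{8n^2\log n}{\epsilon^2mp^2}.$$
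Off $\mathcal G$, the sum is at most $n^4$. The Efron–Stein inequality, applied to each entry, now gives
$$\mathbb E\|D-\mathbb ED\|_F^2\le\sum_{a<b}\mathbf P_{ab}(1-\mathbf P_{ab})\,\mathbb E\|D(G^{ab})-D(G)\|_F^2\le\frac{8n^2\log n}{\epsilon^2mp}+1.$$
This implies the second assertion. ∎

### Proof of Proposition 2

The first bound follows from $|\lambda^2x/(x^2+\lambda^2)|\le\lambda/2$ for real $x$.

Let $Q=(\mathbf A-\mathrm i\lambda\mathbf I)^{-1}$. Then $Q^\top=Q$, $\|Q\|_{\rm op}\le1/\lambda$ and $\Xi=\mathbf A-\lambda^2\operatorname{Re}Q$. With $e_u$ the standard basis vectors, put
$$g_u=Q\mathbf Ae_u,\qquad h_u=e_u-g_u=-\mathrm i\lambda Qe_u.$$
These satisfy $\|g_u\|\le\sqrt n/\lambda$ and $\|h_u\|\le1$.

Flipping $\{a,b\}$ adds $H=\pm(e_ae_b^\top+e_be_a^\top)$ to $\mathbf A$. The new resolvent satisfies $Q'=Q-QHQ+QHQ'HQ$, so
$$\Xi(G^{ab})_{uv}-\Xi(G)_{uv}=\operatorname{Re}\big[(e_u^\top He_v-h_u^\top Hh_v)+h_u^\top HQ'Hh_v\big].$$
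The term in parentheses equals $\pm(B_{ab}+B_{ba})$, where
$$B=e_ue_v^\top-h_uh_v^\top=g_ue_v^\top+h_ug_v^\top.$$
Its squared moduli sum, over $a<b$, to at most $2\|B\|_F^2\le8n/\lambda^2$.

The last term has modulus at most $\|Hh_u\|/\lambda$, and $\sum_{a<b}\|Hh_u\|^2=(n-1)\|h_u\|^2\le n$. The total is therefore at most $2(8+1)n/\lambda^2$. ∎

### Proof of Lemma 3

Regard arrays as vectors. Round the entries of each $f(G_t)$ to the nearest multiple of $\eta/(8n)$, and let $x$ be the resulting version of $\Delta f$. Then $\|x-\Delta f\|_F\le\eta/8$.

Put $\gamma=\eta/(4R)$ and $d=\lceil36\gamma^{-2}\log n\rceil$. Let $\Pi$ have $d$ rows and independent uniform entries $\pm d^{-1/2}$, drawn from a separate part of the seed. The monitor accumulates $\Pi x$ one graph at a time. After a common rescaling, each partial sum consists of $d$ integers of size $n^{O(1)}$, so the storage is $O(R^2\log^2n)$. The monitor rejects if
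$$\|\Pi x\|>2R\quad\text{or}\quad\mathcal N(\Pi^\top\Pi x)>2\eta.$$

For a fixed vector $z$, the inequality $\big|\|\Pi z\|^2-\|z\|^2\big|\le\gamma\|z\|^2$ fails with probability at most $2e^{-d\gamma^2/12}$ [17]. For $x\neq0$, apply it to $x$ and to the vectors $x/\|x\|\pm e_i$. By polarization, with probability at least $1-6/n$,
$$\tfrac34\|x\|^2\le\|\Pi x\|^2\le\tfrac54\|x\|^2,\qquad\|\Pi^\top\Pi x-x\|_\infty\le\gamma\|x\|.$$
These bounds are trivial for $x=0$. Assume that they hold.

In case 1, $\|x\|\le9R/8$. Hence $\|\Pi x\|<2R$ and $\mathcal N(\Pi^\top\Pi x)\le\eta+\eta/8+9\eta/32<2\eta$, so the monitor accepts.

In case 2, if $\|x\|>4R$ then $\|\Pi x\|>2R$. Otherwise $\mathcal N(\Pi^\top\Pi x)\ge4\eta-\eta/8-\eta>2\eta$. Either way the monitor rejects. Both error probabilities are at most $\alpha/2+6/n\le\alpha$. ∎

### Proof of Theorem 4: upper bound

We first show that subsampling does not create dense blocks.

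**Lemma 9.** *Let $X$ have at most $n$ rows, at most $n$ columns and entries in $[-1,1]$. Let $a,b,r$ be positive integers with $a\ge r\ge3\epsilon^{-3}\log^2n$. Form $X'$ by keeping each row independently with probability $r/a$. Then*
$$\mathbb E\|X'\|_{r,b}\le3\|X\|_{a,b}+3\epsilon.$$

*Proof.* Put $\mu=\|X\|_{a,b}$ and $k=\lceil2\epsilon^{-2}\log4n\rceil$, and adjoin a zero row to $X$. For each $k$-tuple of rows, with average $g$, and each sign $\sigma$, choose a set $J$ of at most $b$ columns maximizing $\sigma\sum_{v\in J}g_v$. This produces a list $\mathcal L$ of at most $2(n+1)^k\le e^{\epsilon r}$ pairs $(\sigma,J)$. The list does not depend on which rows are kept.

If $|I|\le r$, then $r^{-1}\sum_{u\in I}X_{u\cdot}$ is a convex combination of rows. Draw $k$ rows independently according to that combination. By Hoeffding's inequality, their average approximates it within $\epsilon$ in every coordinate with probability at least $1/2$. Some tuple therefore does so, and
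$$\max_{|J|\le b}|X(I,J)|\le\max_{(\sigma,J)\in\mathcal L}\sigma X(I,J)+2\epsilon rb.\tag{6}$$

Fix $(\sigma,J)\in\mathcal L$ and put $h_u=\sigma X(\{u\},J)/b\in[-1,1]$. By the definition of $\mu$, fewer than $a$ rows have $h_u>\mu$, and their values sum to at most $a\mu$. Let $Z_{\sigma,J}$ be the sum of these values over the rows that are kept. Every set $I$ of at most $r$ kept rows satisfies
$$\sum_{u\in I}h_u\le r\mu+Z_{\sigma,J}.$$
The variable $Z_{\sigma,J}$ is a sum of independent $[0,1]$-valued terms and has mean at most $r\mu$. So $\mathbb Ee^{Z_{\sigma,J}}\le e^{2r\mu}$, and Jensen's inequality gives $\mathbb E\max_{\mathcal L}Z_{\sigma,J}\le2r\mu+\epsilon r$. Together with (6), this proves the lemma. ∎

We may assume $T\le n^3$, since otherwise we can use only $n^3$ graphs on each side. Put
$$\epsilon=\frac{\alpha\theta}{40000},\qquad r=\min\{m,\lceil3\epsilon^{-3}\log^2n\rceil\}.$$
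The seed selects independent sets $V_1,V_2$, each containing every vertex independently with probability $r/m$. Let $f(G)$ be the $V_1\times V_2$ submatrix of $D(G)$. Then $\Delta f$ is the corresponding submatrix of $X=\Delta D$, whose entries lie in $[-1,1]$. Proposition 1 gives
$$\mathbb E\|X-(\mathbf P^A-\mathbf P^0)/p\|_{m,m}\le12\epsilon.\tag{7}$$
We verify Lemma 3 with $\mathcal N=\|\cdot\|_{r,r}$ and $\eta=\theta/64$.

*Under $H_0$.* Applying Lemma 9 to the rows and then to the columns yields
$$\mathbb E\|\Delta f\|_{r,r}\le9\,\mathbb E\|X\|_{m,m}+12\epsilon\le120\epsilon.$$
If $r=m$, this follows directly from (7). Also $\mathbb EX=0$, so independence over time gives
$$\mathbb E\|\Delta f\|_F^2\le\frac{r^2}{m^2}\cdot\frac2T\cdot\frac{9n^2\log n}{\epsilon^2mp}=18\epsilon^{-2}r^2\kappa\log n.$$
By Markov's inequality, condition 1 holds with
$$R^2=1+72\alpha^{-1}\epsilon^{-2}r^2\kappa\log n=O((1+\kappa)\log^5n).$$

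*Under $H_A$.* By (7), $X(S,S)\ge\theta m^2/2$ with probability at least $1-24\epsilon/\theta$. Condition on such an $X$. The sum $X(S\cap V_1,S\cap V_2)$ has mean at least $\theta r^2/2$. Only terms sharing a row or column are correlated, so its variance is at most $r^2+2r^3$.

By Chebyshev's inequality, with probability $1-O(1/r)$ this sum is at least $\theta r^2/4$ and both sets $S\cap V_i$ have at most $2r$ elements. Splitting each set into two parts gives $\|\Delta f\|_{r,r}\ge\theta/16$. Since $r\ge\log n$, condition 2 holds. Lemma 3 completes the proof. ∎

### Proof of Theorem 4: lower bound

The following is a posterior version of the Fisher information bound of [19].

**Lemma 10.** *Let $x$ have independent coordinates with the Laplace density $e^{-|t|}/2$. Let $y=x+\nu^{-1/2}Z$, where $Z$ is an independent standard Gaussian vector. Suppose $M$ takes at most $2^s$ values and is conditionally independent of $y$ given $x$. Define*
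$$\phi(y)=\big(\sqrt{\mathbb P(M=\mu\mid y)}\big)_\mu,\qquad\mathcal I(y)_{ik}=\langle\partial_i\phi(y),\partial_k\phi(y)\rangle.$$
*Then $\|\mathcal I(y)\|_{\rm op}\le\nu/4$ and $\operatorname{tr}\mathcal I(y)\le\nu s/2$ for every $y$.*

*Proof.* The density of $x$ given $y$ is proportional to
$$\exp\big(\nu\langle y,x\rangle-\nu\|x\|^2/2-\|x\|_1\big).$$
Discard values of $M$ with probability zero. Then $w_\mu=\mathbb P(M=\mu\mid y)$ is smooth and positive. With $g_\mu=\mathbb E[x\mid M=\mu,y]-\mathbb E[x\mid y]$, differentiation gives $\nabla\log w_\mu=\nu g_\mu$. Hence
$$\mathcal I(y)=\frac{\nu^2}4\sum_\mu w_\mu g_\mu g_\mu^\top\preceq\frac{\nu^2}4\operatorname{Cov}(x\mid y).$$
A density equal to $e^{-\nu\|x\|^2/2}$ times a log-concave function has covariance at most $\nu^{-1}\mathbf I$ [22]. This proves the first bound.

The same covariance bound holds for every exponential tilt of the posterior. Integrating the Hessian of its log moment generating function, and using Jensen's inequality, we get for every vector $h$
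$$w_\mu e^{\langle h,g_\mu\rangle}\le\mathbb E\big[e^{\langle h,x-\mathbb E[x\mid y]\rangle}\mid y\big]\le e^{\|h\|^2/(2\nu)}.$$
Taking $h=\nu g_\mu$ gives $\nu\|g_\mu\|^2\le2\log(1/w_\mu)$. So $\operatorname{tr}\mathcal I(y)\le\frac\nu2\sum_\mu w_\mu\log(1/w_\mu)\le\nu s/2$. ∎

A monitor with $s=0$ cannot distinguish an alternative $(\mathbf P^0,\mathbf P^A)$ from the null pair $(\mathbf P^A,\mathbf P^A)$. Thus $s\ge1$, and it remains to prove $s\ge c\kappa$.

*Step 1: the priors.* Put $q=\lfloor n/m\rfloor$. Choose disjoint vertex sets $U,B_1,\dots,B_q$ with $|U|=\lfloor n/2\rfloor$ and $|B_j|=\lfloor m/2\rfloor$. Let $F$ be the standard normal distribution function. For $x\in\mathbb R^{U\times[q]}$, define
$$\mathbf P(x)_{uv}=\mathbf P(x)_{vu}=pF(x_{uj})\qquad(u\in U,\ v\in B_j),$$
with all other entries zero. Give $x$ independent Laplace coordinates and set $\mathbf P^0=\mathbf P(x)$. Under the null prior, $\mathbf P^A=\mathbf P^0$.

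Under the alternative prior, choose $j\in[q]$ uniformly. Let $\xi_{uj}$, $u\in U$, be independent Bernoulli variables with mean $\rho=bm/n$, where $b$ is a constant, and let all other coordinates of $\xi$ be zero. Form $x'$ by independently resampling the coordinates with $\xi_i=1$, and set $\mathbf P^A=\mathbf P(x')$. We may assume $\rho\le1$, since otherwise $\kappa\le b^2/(mp)\le1$.

A resampled coordinate satisfies
$$F(x_i')-F(x_i)\ge\theta+\tfrac12\tag{8}$$
with a positive probability depending only on $\theta$. Choose $b$ so that the expected number of such coordinates is at least $m$. With probability $1-o(1)$ there are at least $\lceil m/2\rceil$ of them. That many of the corresponding vertices, together with $B_j$, form a set $S$ of size $m$ with
$$(\mathbf P^A-\mathbf P^0)(S,S)\ge\tfrac12(m^2-1)(\theta+\tfrac12)p\ge\theta pm^2.$$
So the alternative prior lies in $H_A$ with probability $1-o(1)$.

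*Step 2: Gaussian observations.* Put $\nu=\lceil mpT\rceil$. The $T$ graphs from $\mathbf P(x)$ can be generated as follows. At each time, activate each pair in $U\times B_j$ with probability $p$. An active pair at $u$ becomes an edge if a fresh $N(x_{uj},1)$ variable is positive.

The number of normal variables needed for one coordinate is binomial with mean at most $\nu/2$. No coordinate needs more than $\nu$, except with probability at most $n^2e^{-\nu/6}=o(1)$. By sufficiency, $\nu$ such variables can be generated from their average without knowing $x_{uj}$. Up to total variation $o(1)$, the graphs from time $t^*$ onward can therefore be generated from
$$y=x+\nu^{-1/2}Z$$
under the null prior. The same procedure generates them under the alternative prior from the analogous observation $y'$ of $x'$.

Fix the seed and let $M=M_{t^*-1}$, which satisfies the hypotheses of Lemma 10. We can construct $y'$ by replacing the coordinates of $y$ with $\xi_i=1$ by independent copies. Given $y$, this construction is independent of $M$. So the conditional law of $M$ given $(y,y')$ is its conditional law given $y$.

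Compare $M$ with a variable whose conditional probabilities are the squared entries of $\phi(y')$. The total variation distance between two probability vectors is at most the Euclidean distance between their square roots. The triangle inequality therefore gives
$$d_{\rm TV}\big((M,y),(M,y')\big)\le d_{\rm TV}(y,y')+\mathbb E\|\phi(y)-\phi(y')\|.\tag{9}$$
For a reliable monitor, the left side is at least $1-2\alpha-o(1)$ for some seed. We also record
$$\frac{\rho\nu}{q}\le\frac{4b}{\kappa},\qquad\nu n\rho^2\le\frac{2b^2n}{\kappa}.\tag{10}$$

*Step 3: the effect of resampling.* Here $y$ and $y'$ have the same law. The Laplace distribution satisfies the Poincaré inequality $\operatorname{Var}g\le4\,\mathbb E(g')^2$ [23], and $N(0,1/\nu)$ satisfies it with constant $1/\nu\le1$. By tensorization, any set of coordinates of $y$ satisfies it with constant $5$. Condition on $\xi$ and on the coordinates that are not resampled, and apply this to each component of $\phi$:
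$$\mathbb E\|\phi(y)-\phi(y')\|^2\le10\,\mathbb E\sum_i\xi_i\mathcal I(y)_{ii}=\frac{10\rho}{q}\,\mathbb E\operatorname{tr}\mathcal I(y)\le\frac{20bs}{\kappa}.$$
By (9), $s\ge c\kappa$. ∎

### Proof of Theorem 5

Keep the preceding construction, but set $x'=x+a\xi$ and $y'=y+a\xi$. Choose the constant $a$ so that $F(a/3)-F(-a/3)\ge\theta+1/2$. A selected coordinate satisfies (8) whenever $x_i\in[-2a/3,-a/3]$. So Steps 1 and 2 remain valid for a suitable $b$. Now $\mathbf P^A\ge\mathbf P^0$, and with probability $1-o(1)$ the change involves at most $(b+1)m$ vertices.

Let $g$ be the density of one coordinate of $y$, and fix $t\in[0,a]$. The ratio $\ell(z)=g(z-t)/g(z)$ is at most $e^a$, because the Laplace density has this property and convolution preserves it. Given $j$, the density of $z=y+t\xi$ relative to the law of $y$ is
$$\Lambda_j(z)=\prod_{u\in U}\big(1-\rho+\rho\,\ell(z_{uj})\big).$$
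Since $\kappa\ge n$ and $\nu\to\infty$, (10) gives $n\rho^2=o(1)$. Therefore
$$\mathbb E\Lambda_j(y)^2\le\exp(n\rho^2e^{2a})=1+o(1).\tag{11}$$
At $t=a$, this shows $d_{\rm TV}(y,y')=o(1)$.

Given $j$ and $z$, the variables $\xi_{uj}$ are independent Bernoulli variables with means at most $\rho e^a$. Separating the conditional mean of $\xi$ from its conditional covariance, Lemma 10 gives
$$\mathbb E[\xi^\top\mathcal I(z)\xi\mid j,z]\le Q_j(z):=e^{2a}\Big(\nu n\rho^2+\rho\sum_{u\in U}\mathcal I(z)_{uj,uj}\Big).$$
For every $z$, the average of $Q_j(z)$ over $j$ is at most $e^{2a}(\nu n\rho^2+\rho\nu s/q)$. By (10), this is $O((n+s)/\kappa)$. The Cauchy–Schwarz inequality and (11) now yield
$$\mathbb E\Big\|\frac{d}{dt}\phi(y+t\xi)\Big\|\le\mathbb E\Big[\Lambda_j(y)\sqrt{Q_j(y)}\Big]=O\Big(\sqrt{\frac{n+s}{\kappa}}\Big).$$
Integrating over $t\in[0,a]$ and applying (9) gives $n+s\ge c\kappa$. The theorem follows when $\kappa\ge2n/c$. ∎

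### Proof of Theorem 6

Again we may assume $T\le n^3$. Let $X=\Delta\Xi$. Each entry of $X$ is a function of independent edge indicators. By Proposition 2, its squared changes under single flips always sum to at most
$$w=\frac{36n}{\lambda^2T}=O\Big(\frac{n}{m^2T}\Big).$$
Such a function has variance at most $w$, and it deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2w)}$ [21, Theorems 3.1 and 6.7]. Since $m^2T\ge Cn\log n$, with probability $1-o(1)$,
$$\|X-\mathbb EX\|_\infty\le\theta/16.\tag{12}$$

The entries of $\Xi$ need not be bounded by a constant, so we use random weights as in [18]. Put $h=\log(4/\alpha)$. Let the seed supply independent uniform variables $U_{uv}\in(0,1)$, and define
$$c_{uv}=\min\Big\{1,\frac{h}{m^2U_{uv}}\Big\},\qquad f(G)_{uv}=c_{uv}\,\Xi(G)_{uv}.$$
Then $\mathbb Ec_{uv}^2\le2h/m^2$ and $\|f(G)\|_\infty\le n$. We verify Lemma 3 with $\mathcal N=\|\cdot\|_\infty$ and $\eta=\theta/16$.

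Under $H_0$ we have $\mathbb EX=0$, so (12) gives $\|\Delta f\|_\infty\le\eta$. Also $\mathbb E\|\Delta f\|_F^2\le2hn^2w/m^2$. Condition 1 therefore holds with $R^2=O(1+n^3/(m^4T))$.

Under $H_A$, Proposition 2 gives $\|\mathbb EX-(\mathbf P^A-\mathbf P^0)\|_{\rm op}\le\lambda$, so $\mathbb EX(S,S)\ge3\theta m^2/4$. On the event (12), $X(S,S)\ge\theta m^2/2$. Hence the entries in $S\times S$ that are at least $\theta/4$ sum to at least $\theta m^2/4$. For each such entry,
$$\mathbb P(c_{uv}X_{uv}<\theta/4\mid X)\le\exp\Big(-\frac{4hX_{uv}}{\theta m^2}\Big).$$
The weights are independent, so $\|\Delta f\|_\infty<\theta/4$ has probability at most $e^{-h}+o(1)\le\alpha/2$. This is condition 2.

Computing $\Xi$, the projection and the norm $\mathcal N$ takes polynomially many arithmetic operations. ∎

### Proof of Proposition 7

For the upper bound, repeat the proof of Theorem 4 with $\mathbf A$ in place of $D(G)$. The bound on the event $\mathcal G$ gives (7), and the total variance is at most $n^2$. No rounding is needed, so the resulting monitor is linear.

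For the lower bound we may assume $2m\le n$, since $s\ge1$.

*The priors.* Put $K=\lceil\eta\binom n2\rceil$ for a small constant $\eta$. Order the vertex pairs uniformly at random, choose $k$ uniformly from $\{0,\dots,K-1\}$, and let $\Omega$ consist of the first $k$ pairs. Independently, choose a uniform set $B$ of $2m$ vertices and independent uniform signs $\chi_u$. Let $E=\binom B2\setminus\Omega$.

Under both priors, $\mathbf P^A$ equals $1/2$ on every pair, so the new graph carries no information. Under the null, $\mathbf P^0=\mathbf P^A$. Under the alternative, $\mathbf P^0_{uv}=(1-\chi_u\chi_v)/2$ on $E$, and $\mathbf P^0_{uv}=1/2$ on all other pairs.

Some set $S\subset B$ of size $m$ has constant sign, and
$$(\mathbf P^A-\mathbf P^0)(S,S)\ge\binom m2-\Big|\Omega\cap\binom B2\Big|.$$
The last term has mean at most $2\eta m^2$. For small $\eta$, the alternative thus lies in $H_A$ except with probability $(1-2\alpha)/2$. For some seed, a reliable monitor's record must then have null and alternative laws at total variation distance at least $(1-2\alpha)/2$. Fix that seed.

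*Single shifts.* Let $\mathbf A$ be the past graph under the null. Given $\Omega$, let $Z=\sum_{e\in\Omega}\mathbf A_e\gamma_e$, and let $\phi$ be the square root of its probability mass function. For a group element $g$, put
$$d(g)=\|\phi-\phi(\cdot-g)\|_2^2.$$
Adding a pair $e\notin\Omega$ to $\Omega$ raises the entropy of $Z$ by the Jensen–Shannon divergence between $Z$ and $Z+\gamma_e$. This is at least $d(\gamma_e)/4$, because relative entropy dominates the squared distance between square roots.

The first $K$ entropy increments sum to at most $s$, since every partial sum is a possible record. Hence $\mathbb E\,d(\gamma_e)\le4s/K$ for $e$ uniform outside $\Omega$, and
$$\mathbb E\sum_{e\in E}d(\gamma_e)\le\frac{8m^2s}{K}.\tag{13}$$

*Combining shifts.* The alternative graph is obtained from $\mathbf A$ by adding the integer
$$\zeta_e=(1-\chi_u\chi_v)/2-\mathbf A_e$$
at each $e=\{u,v\}\in E$. Given $\Omega$ and $B$, these variables are centered and uncorrelated, have variance $1/2$, and are independent of $Z$.

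By Parseval's identity on the discrete group generated by the $\gamma_e$, we have $d(g)=\int|1-\psi(g)|^2\,d\mu(\psi)$ for a probability measure $\mu$ on its characters. Write $\psi(\gamma_e)=\exp(\mathrm it_e)$ with $|t_e|\le\pi$. Then
$$\mathbb E_\zeta\Big|1-\psi\Big(\sum_{e\in E}\zeta_e\gamma_e\Big)\Big|^2\le\frac12\sum_{e\in E}t_e^2\le\frac{\pi^2}8\sum_{e\in E}|1-\psi(\gamma_e)|^2.$$
With (13), this gives $\mathbb E\,d\big(\sum_{e\in E}\zeta_e\gamma_e\big)\le10m^2s/K$.

Condition on everything except the edge indicators in $\Omega$. The two records are then translates of $Z$ that differ by $\sum_{e\in E}\zeta_e\gamma_e$. Their unconditional laws are therefore at total variation distance at most $\sqrt{10m^2s/K}$. Hence $s\ge cn^2/m^2$. ∎

## References

[1] H. Wang, M. Tang, Y. Park and C. E. Priebe, "Locality statistics for anomaly detection in time series of graphs," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1306.0267.

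[2] C. E. Priebe, J. M. Conroy, D. J. Marchette and Y. Park, "Scan statistics on Enron graphs," *Comput. Math. Organ. Theory*, vol. 11, 2005.

[3] E. Arias-Castro and N. Verzelen, "Community detection in dense random networks," *Ann. Statist.*, vol. 42, 2014.

[4] D. Ghoshdastidar, M. Gutzeit, A. Carpentier and U. von Luxburg, "Two-sample hypothesis testing for inhomogeneous random graphs," arXiv:1707.00833.

[5] Y. Yu, O. H. Madrid Padilla, D. Wang and A. Rinaldo, "Optimal network online change point localisation," arXiv:2101.05477.

[6] D. Eswaran, C. Faloutsos, S. Guha and N. Mishra, "SpotLight: Detecting anomalies in streaming graphs," in *Proc. KDD*, 2018.

[7] S. Huang, J. Danovitch, G. Rabusseau and R. Rabbany, "Fast and attributed change detection on dynamic graphs with density of states," arXiv:2305.08750.

[8] M. M. Halldórsson, X. Sun, M. Szegedy and C. Wang, "Streaming and communication complexity of clique approximation," in *Proc. ICALP*, 2012.

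[9] M. Z. Rácz and B. Schiffer, "Finding a planted clique by adaptive probing," *ALEA*, vol. 17, 2020.

[10] C. Rashtchian, D. P. Woodruff, P. Ye and H. Zhu, "Average-case communication complexity of statistical problems," arXiv:2107.01335.

[11] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[12] A. Andoni, T. Malkin and N. S. Nosatzki, "Two party distribution testing: Communication and security," arXiv:1811.04065.

[13] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[15] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, vol. 67, 2003.

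[16] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[17] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, 2003.

[18] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[19] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[20] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *Proc. CCC*, 2019.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[22] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

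[23] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields*, vol. 107, 1997.
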